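# A p-value and one binary covariate are nearly sufficient for multiple testing under independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $m$ hypotheses are tested from independent observations, that each null observation has some law in a given but arbitrary family, and that non-null laws are unrestricted. Covariate-powered methods compress each observation to a p-value and a covariate. We show that this need lose very little. Take any procedure on the raw data that controls the false discovery rate (FDR) at level $\alpha$ and makes $r$ discoveries with high probability on i.i.d. data from a law $F$. Then there is a randomized p-value, valid conditionally on one binary covariate, such that filtering followed by Storey's procedure makes nearly $r$ discoveries at level $C\alpha$. The pair depends on $F$, but $C$ depends only on the accuracy required. An analogue holds for the family-wise error rate (FWER), up to a further fraction $2\alpha$ of the discoveries. For the FDR, $C$ can be brought close to one by enlarging the number of hypotheses by a constant factor. No enlargement is needed if the null family is dominated, $r$ exceeds a constant, and the given procedure tolerates a constant number of outliers. On a finite sample space $\mathcal Z$, hypothesis splitting matches the given procedure's discovery rate for all $F$ at once with $O(m^2\log|\mathcal Z|)$ hypotheses. The exponent 2 is optimal.

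## 1. Introduction

### 1.1. Motivation

A large screen is usually analysed in two steps. The data for each hypothesis are reduced to a p-value, and the p-values are passed to a procedure such as that of Benjamini and Hochberg (BH) [3]. The first step can destroy much of the power. Independent filtering [5] and independent hypothesis weighting (IHW) [15, 16] recover some of it by keeping a second number per hypothesis, a covariate on which one can condition without invalidating the p-value.

Ignatiadis and Huber [15, Section 3.2] point out that such a covariate can often be computed from the same data as the p-value. Their examples include the overall variance in a t-test, justified by Basu's theorem, and the sign of a symmetric statistic. Each example uses a special feature of its model. This leaves a basic question open: **does every testing problem have a p-value and a covariate that carry all the usable information?** A procedure with access to the raw data might pool nuisance parameters across hypotheses in ways that no such summary can imitate.

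We show that, for independent hypotheses and up to the constants stated in Theorem 2, it cannot. Moreover, the covariate can be binary, and the second step can always be the same: discard the hypotheses with covariate zero and apply Storey's procedure [28] to the rest. The null family may be any set of laws on any measurable space. The constants do not depend on the model, the number of hypotheses or the number of discoveries, so the result also covers sparse problems and the FWER.

The p-value and the covariate are randomized and depend on the law of the data, as the oracle weights of IHW do. We therefore also ask whether hypothesis splitting, the learning device of IHW, can find them. On finite sample spaces we determine its worst-case cost up to a logarithmic factor.

### 1.2. Outline

Section 2 fixes the setting. Section 3 states the existence theorem for covariates, and Section 4 derives the comparison with arbitrary procedures. Section 5 treats hypothesis splitting. Related work is discussed in Section 6, and the longer proofs are in Section 7.

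## 2. Multiple testing background

### 2.1. Procedures on the raw data

Let $\mathcal P_0$ be a nonempty set of probability laws on a measurable space $\mathcal Z$. We write $Q(g)=\int g\,dQ$.

**Assumption 1** (Distributional setting)**.** *The observations $Z_1,\dots,Z_m\in\mathcal Z$ are independent. For $i$ in the set $\mathscr H_0$ of null hypotheses, the law of $Z_i$ belongs to $\mathcal P_0$ and may depend on $i$. The other laws are arbitrary.*

Here $Z_i$ holds everything recorded about hypothesis $i$, including any side information. A procedure maps $(Z_1,\dots,Z_m)$, possibly at random, to a set $S$ of rejections. Put $R=|S|$ and $V=|S\cap\mathscr H_0|$. The procedure *controls the FDR at level $\alpha$* if $\mathbb E[V/(R\vee1)]\le\alpha$ whenever Assumption 1 holds. It *controls the FWER* if $\mathbb P[V\ge1]\le\alpha$ whenever Assumption 1 holds.

As in [15], power is measured by the number of discoveries when the $Z_i$ are i.i.d. from a law $F$, such as the marginal law of a two-groups model. We write $\mathbb P_F$ for this situation. Our benchmark is the number of discoveries made reliably,

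$$r_\varepsilon(F):=\max\{r\in\{0,\dots,m\}:\ \mathbb P_F[R<r]<\varepsilon\}.$$

The mean of $R$ would be less informative, since rejecting everything with probability $\alpha$ is always valid.

### 2.2. Filtering followed by Storey's procedure

A *reduction* consists of a number $q\in(0,1)$ and a possibly randomized map from one observation $Z$ to a pair $(P,X)\in[0,1]\times\{0,1\}$. It is *valid* if

$$Q[P\le u,\ X=x]\le u\,Q[X=x]\qquad\text{for all }Q\in\mathcal P_0,\ u\in[0,1],\ x\in\{0,1\}.\tag{1}$$

We apply it to each hypothesis with independent randomization. Condition (1) is the conditional form of the requirement in [15]: given all the covariates, the distributional assumption of that paper holds.

**Algorithm 1: The filtered Storey procedures**

> Input: a level $\alpha>0$, a number $q\in(0,1)$ and pairs $(P_i,X_i)$.
>
> Let $N=\#\{i:X_i=1,\ P_i>q\}$ and $\widehat m_0=(1+N)/(1-q)$.
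>
> (fBH) Find the largest $k\ge0$ such that at least $k$ hypotheses have $X_i=1$ and $P_i\le q\wedge(\alpha k/\widehat m_0)$. Reject these hypotheses.
>
> (fBonf) Reject the hypotheses with $X_i=1$ and $P_i\le q\wedge(\alpha/\widehat m_0)$.

The following guarantee is known [4, 10, 28].

**Lemma 1.** *With a valid reduction, fBH controls the FDR and fBonf controls the FWER at level $\alpha$.*

*Proof.* Condition on the covariates, and let $i$ be one of the $n_0$ nulls with $X_i=1$. Let $N_i$ and $k_i$ be the values of $N$ and of the number of fBH rejections after $P_i$ is replaced by 0. They are independent of $P_i$, and they equal $N$ and $R$ if $i$ is rejected. By (1),

$$\mathbb E\Big[\frac{\mathbf 1_{\{i\in S\}}}{R\vee1}\Big]\le\alpha(1-q)\,\mathbb E\Big[\frac1{1+N_i}\Big]\le\frac{\alpha}{n_0},$$

because $N_i$ is stochastically at least $\mathrm{Bin}(n_0-1,1-q)$. For fBonf the same bounds hold for $\mathbb P[i\in S]$. Sum over $i$. □

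## 3. Statistical covariates in general models

### 3.1. Filters

A very simple kind of reduction will suffice. A *filter with odds* $b>0$ is a pair of measurable functions $a,w:\mathcal Z\to[0,1]$ such that

$$a+w\le1,\qquad Q(a)\le b\,Q(w)\quad\text{for all }Q\in\mathcal P_0.\tag{2}$$

Put $q=b/(1+b)$. Given $Z=z$, set

$$(P,X)=\begin{cases}(q,1)&\text{with probability }a(z)\quad\text{(a candidate)},\\(1,1)&\text{with probability }w(z)\quad\text{(a witness)},\\(1,0)&\text{otherwise.}\end{cases}$$

By (2) this reduction is valid. Witnesses are never rejected. They measure how many nulls could be among the candidates. If there are $A$ candidates and $N$ witnesses, then all candidates are rejected

$$\text{by fBH if }\ b(1+N)\le\alpha A,\qquad\text{by fBonf if }\ b(1+N)\le\alpha.\tag{3}$$

Several familiar devices are filters.

- For t-tests, keep the hypotheses with large overall variance [5]. Those with p-value at most $q$ are candidates, and the others are witnesses.
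- For a statistic that is symmetric under the null, large positive values are candidates, their mirror images are witnesses, and $b=1$. This is the counting used by target-decoy methods and knockoffs [2, 8].
- For two independent p-values of which at least one is null, keep the hypothesis if the smaller is at most $q$. It is a candidate if the larger is also at most $q$ [31].

### 3.2. Every procedure gives rise to a filter

For given $F$, $b$ and $t>0$, the search for a good filter is a linear program that involves only one observation:

$$\text{maximize }\ mF(a)\qquad\text{subject to (2) and }\ mF(w)\le t.\tag{4}$$

The next theorem shows that (4) limits what any procedure can achieve on the full data.

**Theorem 1** (Existence of covariates)**.** *Let $\mathcal Z$, $\mathcal P_0$ and $F$ be arbitrary, and let $\alpha,\beta\in(0,1)$ and $t>0$. Suppose that a procedure for $m$ hypotheses satisfies $\mathbb P_F[R<r]<\beta$ for an integer $r\ge1$. In each case below there is a filter with $mF(w)\le t$ and the stated properties.*

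*(a) If the procedure controls the FDR at level $\alpha$:*

$$b=e^t\alpha r/t,\qquad mF(a)\ge(1-\beta)r-t.$$

*(b) If it controls the FWER at level $\alpha$:*

$$b=e^t\alpha/t,\qquad mF(a)\ge(1-\beta-e^t\alpha)r-t.$$

*(c) If it controls the FDR at level $\alpha$, $\mathcal P_0$ is dominated by a $\sigma$-finite measure, $t\le m$, and*

$$\mathbb P_{F'}[R<r]<\beta\quad\text{for every law }F'=(1-t/m)F+(t/m)G,\ G\text{ arbitrary}:\tag{5}$$

$$b=\alpha r/t,\qquad mF(a)\ge(1-\beta)r-2t.$$

*Proof.* See Section 7.1. □

Condition (5) says that the procedure keeps its yield when, on average, $t$ of the $m$ observations are replaced by outliers.

The idea of the proof is as follows. Fix one null law $Q$, and let $w$ be the most powerful test of $F$ against $Q$ with size $t/m$. About $t/Q(w)$ observations from $Q$ can be hidden in a sample from $F$ while changing only about $t$ of its points. A valid procedure can reject at most about $\alpha r$ of them. Its probability of rejecting an observation from $Q$ is therefore at most about $(\alpha r/t)\,Q(w)$, which is (2) for this $Q$. A minimax argument then gives one pair $(a,w)$ for all $Q$.

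## 4. Finite sample results

### 4.1. One binary covariate is nearly sufficient

**Theorem 2** (Completeness)**.** *For each $\varepsilon\in(0,1/4]$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Let $\mathcal Z,\mathcal P_0,F,m$ and $\alpha\in(0,1)$ be arbitrary. Suppose that a procedure for $m$ hypotheses controls the FDR at level $\alpha$, and let $r$ be an integer with $1\le r\le r_\varepsilon(F)$. Each of the following statements holds for a suitable filter, with probability at least $1-\varepsilon$ on i.i.d. data from $F$.*

*(a) On $m$ hypotheses, fBH at level $48\alpha/\varepsilon^2$ rejects all candidates. The number of candidates is binomial with mean at least $(1-2\varepsilon)r$.*

*(b) On $n\ge Cm$ hypotheses, fBH at level $(1+2\varepsilon)\alpha$ makes at least $(1-2\varepsilon)rn/m$ discoveries.*

*(c) Suppose also that $\mathcal P_0$ is dominated, $r\ge C^2$, and (5) holds with $t=C$ and $\beta=\varepsilon$. Then on $m$ hypotheses, fBH at level $(1+2\varepsilon)\alpha$ makes at least $(1-2\varepsilon)r$ discoveries.*

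*(d) Suppose that the procedure controls the FWER at level $\alpha$. Then on $m$ hypotheses, fBonf at level $2\alpha/\varepsilon$ rejects all candidates. Their number is binomial with mean at least $(1-2\varepsilon-2\alpha)r$.*

*Proof.* See Section 7.2. □

The competing procedure may itself be designed with full knowledge of $F$. By Lemma 1, a filter designed for the wrong $F$ loses power but keeps its error guarantee.

**Remark 1.** The factor multiplying $\alpha$ in (a) cannot tend to one as $\varepsilon\to0$. Let the null law be a fair sign and let $F$ be the point mass at $+1$. Rejecting everything when all signs are positive gives $R=m$, with FDR at most $\max_k(k/m)2^{-k}=1/(2m)$. A filter with $a(+1)\ge1-2\varepsilon$ has $b\ge(1-2\varepsilon)/(1+2\varepsilon)$. It rejects nothing below level $b/m$, which is at least about twice as large.

### 4.2. Both ingredients are needed

Algorithm 1 uses a covariate and an estimate of the number of nulls. The latter corresponds to the $\alpha$-exhaustive procedures discussed in [15, Section 6.1]. Dropping either ingredient can cost a power of $m$ in signal strength.

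Consider t-tests with a fixed number $d\ge1$ of degrees of freedom. In canonical form, $Z=(D,E)\in\mathbb R\times\mathbb R^d$ and $\mathcal P_0=\{\mathcal N(0,\sigma^2I):\sigma>0\}$. Let

$$F=(1-m_1/m)\,\mathcal N(0,I)+(m_1/m)\,F_1,\qquad F_1=\mathcal N\big(0,\mathrm{diag}(\Delta^2,1,\dots,1)\big),$$

with $\Delta\ge1$. Call the draws from $F_1$ signals, and let $T$ be the number of rejected signals.

**Proposition 1.** *Fix $\alpha\in(0,1)$, and let $m_1\to\infty$ with $m_1\le m/2$.*

*(a) If $\Delta/\sqrt{\log m}\to\infty$, then fBonf with the t-test p-value, $X=\mathbf 1_{\{\|Z\|^2>6\log m\}}$ and $q=1/2$ has $T/m_1\to1$ in probability.*

*(b) If $\Delta^d=o(m_1)$, then weighted Bonferroni has $\mathbb E[T]/m_1\to0$. This holds for any valid p-value computed from $Z$ and any data-dependent weights that average to one.*

*(c) If $\Delta^d=o(m)$, take any valid p-value computed from $Z$ and any procedure on the p-values alone that controls the FWER for all independent p-values with super-uniform nulls. Then $\limsup\mathbb P[T\ge\rho m_1]\le\alpha$ for every $\rho>0$.*

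*Proof.* See Section 7.3. □

The procedure in (a) is close to earlier methods that order hypotheses by their total sum of squares [14].

## 5. Data-driven covariates

### 5.1. Hypothesis splitting

IHW learns the weights for one fold from the other folds [15]. We use this device to learn the whole reduction. A *learner* is a measurable, possibly randomized rule that maps $n$ observations to a valid reduction.

**Algorithm 2: Filtering with hypothesis splitting**

> Input: a level $\alpha$, a learner, and $2n$ hypotheses divided into two folds of size $n$.
>
> For $l=1,2$, run the learner on the other fold. Apply its reduction and fBH at level $\alpha$ to fold $l$, obtaining a set $S_l$.
>
> From each $S_l$, reject a uniformly random subset of size $|S_1|\wedge|S_2|$.

**Lemma 2.** *Algorithm 2 controls the FDR at level $\alpha$ for every learner.*

*Proof.* Apply Lemma 1 conditionally on the other fold and the learner's randomness. This shows that each $S_l$ has FDR at most $\alpha$. Given $S_1$ and $S_2$, the expected false discovery proportion of the output is the average of their two proportions, or zero if one set is empty. □

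### 5.2. One learner matches a given procedure at every law

A competing procedure may adapt to an unknown $F$ in any way, without ever estimating it. The next theorem converts that ability into a learner. For a class $\mathcal F$ of laws, let $I_n(\mathcal F)$ be the supremum, over finitely supported priors on $\mathcal F$, of the mutual information between $F$ and $n$ i.i.d. draws from $F$. For example, $I_n(\mathcal F)\le\log|\mathcal F|$.

**Theorem 3** (Simultaneous completeness)**.** *For each $\varepsilon\in(0,1/4]$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Let $2\le|\mathcal Z|<\infty$, let $\mathcal P_0$ be arbitrary, and take any procedure for $m$ hypotheses that controls the FDR at level $\alpha\in(0,1)$. Let $\mathcal F$ be any class of laws on $\mathcal Z$, and suppose that*

$$n\ge Cm\,\min\{m\log|\mathcal Z|,\ 1+I_n(\mathcal F)\}.\tag{6}$$

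*Then there is a single learner for which Algorithm 2 at level $(1+2\varepsilon)\alpha$ has a number $R'$ of discoveries satisfying*

$$\mathbb P_F\Big[\frac{R'}{2n}\ge(1-2\varepsilon)\frac{r_\varepsilon(F)}m\Big]\ge1-\varepsilon\qquad\text{for every }F\in\mathcal F.$$

*In particular, if $n\ge Cm^2\log|\mathcal Z|$, this holds for all laws $F$ at once.*

*Proof.* See Section 7.4. □

The sample space enters only through the number of bits recorded per hypothesis. The learner comes from a minimax argument, and we make no claim about the cost of computing it.

### 5.3. The quadratic cost is necessary

**Theorem 4.** *Fix $\alpha\in(0,1)$. For all large $m$ there are a null family on a space with $|\mathcal Z|\le m^2$, a finite class $\mathcal F$, and a procedure for $m$ hypotheses with the following properties.*

*(a) The procedure controls the FDR at level $\alpha$ and rejects all $m$ hypotheses under every $F\in\mathcal F$.*

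*(b) If $n\to\infty$ and $n=o(m^2)$, then for any learners, any level $\alpha'\in(0,1)$ and any $\rho>0$, Algorithm 2 satisfies*

$$\limsup_{m\to\infty}\ \min_{F\in\mathcal F}\mathbb P_F[R'\ge2\rho n]\le\alpha'.$$

*Proof.* See Section 7.5. □

The bound $\alpha'$ is what one achieves by ignoring the data. Thus a good covariate always exists, but finding it can take quadratically more hypotheses than are needed to make the discoveries by other means.

## 6. Connection to previous and related approaches

### 6.1. Connection to optimal weighting and two-groups oracles

Optimality results for weights and covariate-dependent thresholds [7, 15, 21, 27] take the p-value and the covariate as given. Recent optimality results for Storey-type estimators likewise fix the test statistic [11]. Theorem 2 concerns the choice of the summary itself and compares it with all procedures on the raw data.

Optimal FDR procedures for a known two-groups model are studied in [13, 25, 30]. There the error constraint is imposed under that model, whereas here it must hold for every configuration of nuisance parameters. Nie and Wu [25] show that randomizing between levels can raise the mean number of true discoveries. Our benchmark $r_\varepsilon$ does not reward such lotteries.

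### 6.2. Connection to composite nulls

Chi [6] treats finitely many null laws by maximizing over null mixtures under constraints drawn from the data. This is the closest precursor we know to the hiding argument behind Theorem 1. Other methods address conservative p-values [32], composite nulls built from several p-values [22, 31], or group-invariant nulls [17]. Theorem 1(a) and (b) need no structure in the null family and bound all procedures at every sample size.

Ignatiadis and Huber [15, Section 6.3] contrast estimates of false discoveries based on uniformity with those based on symmetry. In Storey's form, the first is an instance of (2), as is the second. Theorem 2 shows that this common form is nearly optimal in every model.

### 6.3. Connection to universality theorems

Every FDR-controlling procedure can be written as e-BH applied to compound e-values [18, Theorem 4.4]. Admissible bounds on false discovery proportions come from closed testing [12], and complete classes of e-value procedures are studied in [29]. The first two results are exact, but the statistics they use may depend on the entire data set and re-encode the original procedure. Our result is approximate, and in exchange compresses each observation separately to one of three symbols.

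### 6.4. Tools and scope

Minimax arguments for composite tests go back to Le Cam and Kraft [19]. Larsson, Ramdas and Ruf [20] show that, without domination, finitely additive measures are unavoidable in this duality. They also arise in Section 7.1, where we must pass to a countably additive part before forming products. The entropy argument in Section 7.4 is the pinning lemma of [24, 26].

Our comparison uses both parts of Assumption 1. It does not cover dependent observations, or procedures whose validity relies on a model for the alternatives.

## 7. Main proofs

We use three standard results.

- **Mazur–Orlicz** [23]. If $p$ is sublinear on a real vector space and $\mathcal C$ is nonempty and convex, there is a linear $L\le p$ with $\inf_{\mathcal C}L=\inf_{\mathcal C}p$.
- **Riesz–Kantorovich** [1]. If $L_1,L_2$ are positive linear functionals on a vector lattice, then $g\mapsto\inf_{0\le\psi\le g}\{L_1(\psi)+L_2(g-\psi)\}$, defined for $g\ge0$, extends to a positive linear functional.
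- **Minimax** [9]. Let $\mathcal K$ be compact and convex in a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function on $\mathcal K\times\mathcal Y$ is affine in each argument and continuous in the first, then $\min_{\mathcal K}\sup_{\mathcal Y}=\sup_{\mathcal Y}\min_{\mathcal K}$.

### 7.1. Theorem 1: Existence of covariates

*Proof of (a) and (b).* In case (a) put $v=\alpha r$ and $s=(1-\beta)r$. In case (b) put $v=\alpha$ and $s=(1-\beta-e^t\alpha)r$. In both cases $b=e^tv/t$. Let $\mathcal K$ be the convex set of pairs of measurable functions $\varphi,w:\mathcal Z\to[0,1]$ with

$$mF(\varphi)\ge s,\qquad mF(w)\le t.$$

It contains $(1,0)$. For bounded measurable $g$, let $p(g)=\sup_{Q\in\mathcal P_0}Q(g)$. It suffices to find $(\varphi,w)\in\mathcal K$ with $p(\varphi-bw)\le0$. Indeed, $a=\varphi(1-w)$ then satisfies (2), and $mF(a)\ge s-t$.

*Step 1: A least favourable null.* By the Mazur–Orlicz theorem there is a linear $L_0\le p$ with

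$$\inf_{\mathcal K}L_0(\varphi-bw)=\inf_{\mathcal K}p(\varphi-bw).$$

Since $L_0\le p$, the functional $L_0$ is positive and $L_0(1)=1$. Let $L$ be the positive multiple of $L_0$ for which

$$\sup\{L(w):0\le w\le1,\ mF(w)\le t\}=t.\tag{7}$$

Such a multiple exists because small positive constants $w$ are allowed. Applying (7) to $h$, or to $th/(mF(h))$, gives

$$L(h)\le\max\{t,\ mF(h)\}\qquad\text{for }0\le h\le1.\tag{8}$$

We will find a measurable $\psi:\mathcal Z\to[0,1]$ with

$$mF(\psi)\ge s,\qquad L(\psi)<e^tv=bt.\tag{9}$$

By (7), both infima over $\mathcal K$ are then negative, which proves the claim.

*Step 2: A countably additive part.* Fix $k\ge m$. For bounded measurable $g\ge0$ define

$$\nu(g)=\inf_{0\le\psi\le g}\{L(\psi)+kF(g-\psi)\}.\tag{10}$$

This extends to a positive linear functional, with $\nu\le L$ and $\nu\le kF$ on nonnegative functions. The second bound makes $\nu$ a countably additive measure. Hence $\nu(g)=mF(\ell g)$ for a bounded measurable $\ell\ge0$.

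Let $B=\{\ell<1\}$. For $0\le\psi\le\mathbf 1_B$, inequality (8) gives $L(1-\psi)\le t+m-mF(\psi)$. Since $k\ge m$,

$$L(\psi)+kF(\mathbf 1_B-\psi)\ge L(1)-t-m+mF(B).$$

Take the infimum over $\psi$ and use $mF((1-\ell)_+)=mF(B)-\nu(B)$. This yields

$$L(1)+mF((1-\ell)_+)\le m+t.\tag{11}$$

*Step 3: Hiding the nulls.* Attach a label to each observation, 0 for null and 1 for non-null. Call a law on $\{0,1\}\times\mathcal Z$ *allowed* if it is $\delta_0\otimes Q$ with $Q\in\mathcal P_0$, or $\delta_1\otimes Q$ with $Q$ arbitrary. Define a finite measure by

$$\Gamma(f)=\frac m{m+t}\Big\{F\big(\ell\,f(0,\cdot)\big)+F\big((1-\ell)_+f(1,\cdot)\big)\Big\}.$$

Suppose that a bounded measurable $f\ge0$ has integral at most $\alpha$ under every allowed law. Then

$$mF(\ell f(0,\cdot))\le L(f(0,\cdot))\le\alpha L(1),$$

and $f(1,\cdot)\le\alpha$ pointwise. By (11), $\Gamma(f)\le\alpha$.

Let $\mathrm{err}$ be $V/(R\vee1)$ in case (a) and $\mathbf 1_{\{V\ge1\}}$ in case (b), averaged over the procedure's randomness. It is a function of the $m$ labelled observations, and its integral under any product of allowed laws is at most $\alpha$. By the preceding paragraph and Fubini's theorem, we may replace the factors by $\Gamma$ one at a time. Therefore

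$$\Gamma^{\otimes m}(\mathrm{err})\le\alpha.$$

Now sum over the labels. The two labels of $Z_i$ have weights $\ell(Z_i)$ and $(1-\ell(Z_i))_+$, whose sum is $\ell(Z_i)\vee1\ge1$. Put $\Lambda=\sum_{i\in S}\ell(Z_i)$. For a given rejection set $S$, the weighted sum of the errors is at least $\Lambda/(R\vee1)$ in case (a). In case (b) it is at least

$$\prod_{i\in S}(\ell(Z_i)\vee1)-\prod_{i\in S}(1-\ell(Z_i))_+\ge1-e^{-\Lambda}.$$

With $c=(1+t/m)^m<e^t$, we obtain

$$\mathbb E_F\Big[\frac\Lambda{R\vee1}\Big]\le c\alpha\quad\text{in case (a)},\qquad\mathbb E_F[1-e^{-\Lambda}]\le c\alpha\quad\text{in case (b)}.\tag{12}$$

*Step 4: A rule for one observation.* Let $M=(r/R)\mathbf 1_{\{R\ge r\}}$ in case (a), and $M=(r/R)\mathbf 1_{\{R\ge r\}}e^{-\Lambda}$ in case (b), with $M=0$ if $R=0$. Define

$$\varphi(z)=\frac1m\sum_{i=1}^m\mathbb E_F\big[M\,\mathbf 1_{\{i\in S\}}\mid Z_i=z\big]\in[0,1].$$

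Then $mF(\varphi)=\mathbb E_F[MR]$ and $\nu(\varphi)=\mathbb E_F[M\Lambda]$. From (12), and $\Lambda e^{-\Lambda}\le1-e^{-\Lambda}$ in case (b), we get

$$\nu(\varphi)\le cv,\qquad mF(\varphi)\ge s+s',\quad\text{where }s'=r\big(\beta-\mathbb P_F[R<r]\big)>0.$$

By (10) there is $0\le\psi\le\varphi$ with $L(\psi)+kF(\varphi-\psi)<e^tv$. Thus $L(\psi)<e^tv$ and

$$mF(\psi)\ge s+s'-me^tv/k.$$

The number $s'$ does not depend on $k$. Choosing $k$ large enough in Step 2 gives (9). □

*Proof of (c).* Now put $s=(1-\beta)r-t$ and $b=\alpha r/t$. Choose a probability measure $\mu$ that dominates $F$ and $\mathcal P_0$. Then $\mathcal K$ is a weak-\* compact subset of $L^\infty(\mu)^2$. By the minimax theorem it suffices to find, for each finite mixture $Q$ of null laws, a pair in $\mathcal K$ with $Q(\varphi-bw)\le0$.

Let $L$ be the multiple of $Q$ that satisfies (7). By compactness the supremum is attained, say at $w$. By (8), every measurable set $B$ satisfies $L(B)-(m-t)F(B)\le t$. The positive part of $L-(m-t)F$ therefore has mass at most $t$, so $L\le mF'$ for some law $F'$ of the form in (5).

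The law $\delta_0\otimes L/m+\delta_1\otimes(F'-L/m)$ is a mixture of allowed laws. Hence the first bound in (12) holds under $F'$, with $c=1$ and $\ell=dL/d(mF')$. Define $\varphi$ as in Step 4 with $F'$ in place of $F$. Then

$$L(\varphi)\le\alpha r=bL(w),\qquad mF(\varphi)\ge mF'(\varphi)-t\ge s.$$

This is the required pair. Passing to $a=\varphi(1-w)$ after the minimax step costs at most a further $t$. □

### 7.2. Theorem 2: Completeness

Given $\varepsilon\le1/4$, fix $\eta\in(0,\varepsilon/5]$ so small that

$$\frac{e^\eta(1+3\eta)}{1-\varepsilon-5\eta}\le1+2\varepsilon.\tag{13}$$

This is possible because $1/(1-\varepsilon)<1+2\varepsilon$.

**Lemma 3.** *There is $C_0=C_0(\varepsilon)$ such that the following holds. Suppose that $x,y\ge C_0$ and that a filter satisfies*

$$nF(a)\ge(1-\varepsilon-4\eta)x,\qquad nF(w)\le(1+2\eta)y,\qquad b\le e^\eta\alpha x/y.$$

*Then on $n$ i.i.d. draws from $F$, fBH at level $(1+2\varepsilon)\alpha$ makes at least $(1-2\varepsilon)x$ discoveries with probability at least $1-\varepsilon/4$.*

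*Proof.* Both $A$ and $N$ are binomial. By Chebyshev's inequality, the bounds

$$A\ge(1-\varepsilon-5\eta)x,\qquad1+N\le(1+3\eta)y$$

hold except with probability at most $1/(\eta^2x)+2y/(\eta y-1)^2$. This is at most $\varepsilon/4$ for large $C_0$. Now use (3) and (13). □

*Proof of Theorem 2.* We apply Theorem 1 with $\beta=\varepsilon$.

(a) Use Theorem 1(a) with $t=\varepsilon/2$. Then $b\le3\alpha r/\varepsilon$, $\mathbb E[A]\ge(1-2\varepsilon)r\ge r/2$, and $\mathbb P[N\ge1]\le\varepsilon/2$.

If $r\le16/\varepsilon$, then $b\le48\alpha/\varepsilon^2$. By (3), all candidates are rejected whenever $N=0$.

If $r>16/\varepsilon$, Chebyshev's inequality gives $\mathbb P[A<r/4]\le8/r<\varepsilon/2$. On the event $\{N=0,\ A\ge r/4\}$, the level $12\alpha/\varepsilon$ already suffices in (3).

(b) Use Theorem 1(a) with $t=\eta$, and Lemma 3 with $x=rn/m$ and $y=\eta n/m$. Any $C\ge C_0/\eta$ works.

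(c) Use Theorem 1(c) with $t=C$. Since $r\ge C^2$, we have $mF(a)\ge(1-\varepsilon-2/C)r$. Lemma 3 applies with $n=m$, $x=r$ and $y=C$, provided that $C\ge\max\{C_0,1/\eta\}$.

(d) Use Theorem 1(b) with $t=\varepsilon$. Then $b\le2\alpha/\varepsilon$ and $mF(a)\ge(1-2\varepsilon-2\alpha)r$. Also $N=0$ with probability at least $1-\varepsilon$, so (3) applies. □

### 7.3. Proposition 1: Both ingredients are needed

*Proof.* (a) Under the null, the length and direction of $Z$ are independent, so the reduction is valid. If $D^2\ge\|E\|^2$, the two-sided t-test has $P\le1/2$. A hypothesis counted by $N$ must therefore have $\|E\|^2>3\log m$, an event of $F$-probability $o(1/m)$. So with probability tending to one, $N=0$ and the threshold is $\alpha/2$. A signal has $X=1$ and $P\le\alpha/2$ with probability tending to one.

(b) Comparing densities gives $F_1\le\Delta^d\,\mathcal N(0,\Delta^2I)$. For any valid p-value, the distribution function $G_1$ under $F_1$ therefore satisfies $G_1(x)\le\Delta^dx$. The Bonferroni thresholds sum to $\alpha$, so at most $\alpha/x$ of them exceed $x$. Thus

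$$\mathbb E[T]\le\inf_{x>0}\{\alpha/x+m_1\Delta^dx\}=2\sqrt{\alpha m_1\Delta^d}=o(m_1).$$

(c) Put $\theta=1\wedge\{(m-m_1)/(2m_1\Delta^d)\}$. Mark each signal independently with probability $\theta$. Mark a non-signal if its p-value lies in the upper half of its distribution, breaking ties at random.

Since $G_1(x)-x\le\Delta^d\min\{x,1-x\}$, we have

$$\theta m_1G_1(x)+(m-m_1)(x-\tfrac12)_+\le x\Big(\theta m_1+\frac{m-m_1}2\Big).$$

Hence, given the marks, the p-values are independent and the marked ones are super-uniform. The procedure must control the FWER when the marked hypotheses are declared null. Therefore

$$\alpha\ge\mathbb E[1-(1-\theta)^T]\ge\mathbb P[T\ge\rho m_1]\,(1-e^{-\rho\theta m_1}).$$

Finally, $\theta m_1\to\infty$. □

### 7.4. Theorem 3: Simultaneous completeness

*Proof.* Keep $\eta$ from (13) and put $\gamma=\varepsilon/28$. Let $K$ be a large integer depending only on $\varepsilon$, to be fixed in Step 4. We may discard the laws with $r_\varepsilon(F)=0$.

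*Step 1: Reduction to a prior.* Consider triples $(r,a,w)$ in which $1\le r\le m$ and $(a,w)$ is a filter with odds $e^\eta\alpha r/\eta$. Such a triple *suits* $F$ if

$$r\ge r_\varepsilon(F),\qquad mF(a)\ge(1-\varepsilon-4\eta)r,\qquad mF(w)\le(1+2\eta)\eta.$$

It is enough to construct a learner whose output suits $F$ with probability at least $1-\varepsilon/4$, for every $F\in\mathcal F$. Indeed, Lemma 3 then applies in each fold with $x=rn/m$ and $y=\eta n/m$, both large by (6). The four failure probabilities add up to at most $\varepsilon$, and the final subsampling preserves a lower bound common to both folds.

For each $r$, choose a finite set of these filters that approximates all of them to within $\eta^2/m$ in the supremum norm. Only finitely many deterministic learners take values in the resulting menu. By the minimax theorem, it suffices to find one for each finitely supported prior on $\mathcal F$, with average success probability at least $1-\varepsilon/4$.

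*Step 2: Pinning.* Draw $F$ from the prior, and then $Z_1,Z_2,\dots$ i.i.d. from $F$. The conditional entropies $h_j=H(Z_{j+1}\mid Z_1,\dots,Z_j)$ are nonincreasing and lie between $h_*=H(Z_1\mid F)\ge0$ and $\log|\mathcal Z|$. If $C$ is large enough in terms of $K$ and $\gamma$, there is $k\le n$ such that

$$Km\,(h_k-h_{k+Km})\le2\gamma^2.\tag{14}$$

To see this, suppose first that $n\ge Cm^2\log|\mathcal Z|$. Put $J=\lfloor n/(Km)\rfloor$. By telescoping, some $k\in\{0,Km,\dots,(J-1)Km\}$ has $h_k-h_{k+Km}\le(\log|\mathcal Z|)/J$, which gives (14).

Otherwise $n\ge Cm(1+I_n(\mathcal F))$. Take $k=n-1$ and use

$$n(h_{n-1}-h_*)\le\sum_{j<n}(h_j-h_*)=I(F;Z_1,\dots,Z_n)\le I_n(\mathcal F).$$

Let $\mathbf T=(Z_1,\dots,Z_k)$ and $\bar F=\mathbb E[F\mid\mathbf T]$. Let $\mathbf Y$ be the next $Km$ observations, which are used only in the analysis. Compare the true law of $(\mathbf T,\mathbf Y)$ with the surrogate law under which $\mathbf Y$ is i.i.d. from $\bar F$ given $\mathbf T$. The Kullback–Leibler divergence of the first from the second is

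$$Km\,h_k-\sum_{j=0}^{Km-1}h_{k+j}\le2\gamma^2.$$

By Pinsker's inequality, their total variation distance is at most $\gamma$.

*Step 3: The learner.* Put $\bar r=r_{\varepsilon+\eta}(\bar F)$. If $\bar r=0$, output any triple from the menu. Otherwise apply Theorem 1(a) to $\bar F$, with $r=\bar r$, $\beta=\varepsilon+\eta$ and $t=\eta$, and round the filter to the menu. The output $(\bar r,a,w)$ then satisfies

$$m\bar F(a)\ge(1-\varepsilon-3\eta)\bar r,\qquad m\bar F(w)\le(1+\eta)\eta.\tag{15}$$

In either case, the maximality of $\bar r$ gives

$$\mathbb P_{\bar F}[R\le\bar r]\ge\varepsilon+\eta.\tag{16}$$

Here and below, $R$ refers to the given procedure run on a fresh sample, with $\bar r$ held fixed.

*Step 4: From $\bar F$ to $F$.* Form three sums from $\mathbf Y$. The first two are $\sum_ja(Y_j)$ and $\sum_jw(Y_j)$. For the third, divide $\mathbf Y$ into $K$ blocks of length $m$, and add up the probabilities that the given procedure makes at most $\bar r$ rejections on each block.

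Any sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $\mathbb E[(\sqrt\Sigma-\sqrt{\mathbb E\Sigma})^2]\le1$, because $\mathrm{Var}(\Sigma)\le\mathbb E\Sigma$. Hence

$$\mathbb P\big[\,|\sqrt\Sigma-\sqrt{\mathbb E\Sigma}|>\gamma^{-1/2}\big]\le\gamma.$$

Apply this to the three sums under the true law given $(F,\mathbf T)$, and under the surrogate law given $\mathbf T$. The intersection of the three surrogate events depends only on $(\mathbf T,\mathbf Y)$, so it transfers to the true law at a cost of $\gamma$. With probability at least $1-7\gamma=1-\varepsilon/4$, each of

$$\sqrt{mF(a)},\qquad\sqrt{mF(w)},\qquad\sqrt{\mathbb P_F[R\le\bar r]}$$

is therefore within $2/\sqrt{\gamma K}$ of its counterpart for $\bar F$.

Choose $K$ large in terms of $\varepsilon$. On this event, (16) gives $\mathbb P_F[R\le\bar r]\ge\varepsilon$, so $\bar r\ge r_\varepsilon(F)\ge1$. Then (15) gives the other two conditions, and the output suits $F$. □

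### 7.5. Theorem 4: The quadratic cost is necessary

*Proof.* Let $J=\lfloor\alpha^2m^2/24\rfloor$, and take $m$ so large that $J\ge m$ and $3/m\le\alpha$. An observation consists of a group in $\{1,\dots,J\}$ and a sign. Under a null law, each group has probability at most $2/J$, and the sign is fair and independent of the group.

For $\theta\in\{\pm1\}^J$, let $F_\theta$ choose a group $g$ uniformly and attach the sign $\theta_g$. Let $\mathcal F$ be the set of these laws.

(a) Two observations *conflict* if they have the same group and opposite signs. The procedure rejects everything if there is no conflict, and nothing otherwise. Under $F_\theta$ it always rejects everything.

Suppose there are $m_0$ nulls, with group distributions $p_i$. If $m_0\le3$, the FDR is at most $3/m\le\alpha$. Otherwise let $W$ be the number of conflicting pairs of nulls. Then

$$\mathbb E[W]=\frac14\Big(\Big\|\sum_ip_i\Big\|_2^2-\sum_i\|p_i\|_2^2\Big)\ge\frac{m_0^2-2m_0}{4J}\ge\frac{m_0^2}{8J}.$$

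Disjoint pairs are independent, and a null observation takes any given value with probability at most $1/J$. Hence $\mathrm{Var}(W)\le(1+2m_0/J)\,\mathbb E[W]\le3\,\mathbb E[W]$. Chebyshev's inequality gives

$$\mathrm{FDR}\le\frac{m_0}m\min\Big\{1,\frac{24J}{m_0^2}\Big\}\le\frac{\sqrt{24J}}m\le\alpha.$$

(b) Draw $\theta$ uniformly. Let $R_1=|S_1|$, so that $R'\le2R_1$. Condition on fold 2 and on the reduction learned from it. All bounds below are uniform in this conditioning.

Put $\delta=n/J\to0$, and let $U$ be the set of groups absent from fold 2. Then $|U|\ge(1-\delta)J$, and the signs $(\theta_g)_{g\in U}$ are still independent and fair. For large $m$, the uniform law $Q$ on $U\times\{\pm1\}$ is a null law. Write $\xi=Q[X=1]$.

*The estimate $\widehat m_0$ is large.* Let $w(z)$ be the probability that the reduction returns $X=1$ and $P>q$ at $z$. Put $\mu_\theta=nF_\theta(w)$ and $\mu=\mathbb E[\mu_\theta]$. By (1),

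$$\mu\ge n(1-\delta)Q(w)\ge n(1-\delta)(1-q)\xi.$$

Moreover,

$$\mathrm{Var}(\mu_\theta)=\frac{n^2}{4J^2}\sum_{g\in U}\big(w(g,+1)-w(g,-1)\big)^2\le\frac{\delta\mu}2.$$

Fix $c\in(1,1/\alpha')$, and consider the event $\{\mu>c(1+N)\}$. It is empty if $\mu\le1$. If $\mu>1$, the variance bound gives $\mu_\theta\ge(1-\delta^{1/3})\mu$ except with probability $o(1)$. Given $\theta$, the count $N$ is binomial, so $\mathbb E[1/(1+N)\mid\theta]\le1/\mu_\theta$. By Markov's inequality, the event has probability at most $1/c+o(1)$. Outside it,

$$\widehat m_0\ge(1-\delta)n\xi/c.\tag{17}$$

*Few p-values are small.* Modify fold 1 as follows. Replace each observation whose group is outside $U$ by a fresh draw from $Q$. Among the others, give a fresh sign to each observation whose group has already occurred in fold 1. The result is an i.i.d. sample from $Q$, and the expected number of changes is at most $2\delta n$. By (1) and the Dvoretzky–Kiefer–Wolfowitz inequality, the original fold satisfies

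$$\#\{i:X_i=1,\ P_i\le u\}\le n\xi u+o_{\mathbb P}(n)\qquad\text{uniformly in }u\in[0,1].$$

The threshold of fBH is at most $\alpha'R_1/\widehat m_0$. On the event (17), we therefore have

$$R_1\le\frac{\alpha'c}{1-\delta}R_1+o_{\mathbb P}(n).$$

Since $\alpha'c<1$, it follows that $\limsup\mathbb P[R_1\ge\rho n]\le1/c$. Let $c\uparrow1/\alpha'$, and bound the minimum over $\theta$ by the average. □
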